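# Provable Error Control for Model Provenance Sets, and Its Failure for the Model Confidence Set

Claude

*Autonomous unpublished manuscript*

## Abstract

The Model Provenance Set (MPS) of Qiu et al. and the widely used Model Confidence Set (MCS) of Hansen, Lunde and Nason share one mechanism. Each repeatedly removes the candidate that deviates most from the average of those remaining. MPS calibrates this step by permutation, and MCS calibrates it by the bootstrap. Their asymptotic guarantees concern fixed gaps between candidates, which leaves open the case of gaps comparable to the noise.

We show that in this case the two calibrations behave in opposite ways. The MCS based on $T_{\max}$ can discard the unique best model with probability arbitrarily close to one, at every nominal level $\alpha$, even for Gaussian losses with known covariance. In contrast, MPS accuses an unrelated model with probability at most $\alpha+o(1)$ as the pool grows, provided a fixed fraction of the pool is unrelated. This bound is uniform over all covariance matrices and all strengths of the true sources. When all pairwise differences have equal variance, both procedures have error at most $\alpha$ for every pool size.

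## 1 Introduction

A provenance audit names the released language models from which a target model was derived. Naming an unrelated model is a false accusation, so its probability needs a guarantee. That guarantee should still hold when some true sources are barely detectable, as distant ancestors in a fine-tuning chain often are.

Qiu et al. (2026) proposed MPS for this task by adapting the MCS of Hansen et al. (2011). Both papers take limits with the gaps between candidates held fixed. Every deviating candidate is then removed first, and the error comes from a single test on a deterministic set. With weak signals, the tested set is random. Each removal changes the average, all the remaining statistics and their correlations. The usual argument for step-down tests therefore does not apply.

This paper analyzes that regime. The main conclusion is a dichotomy. Over Gaussian instances in which at least half of the $M$ candidates are unrelated,

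$$
\lim_{M\to\infty}\ \sup\ \Pr(\text{an unrelated candidate is removed})=
\begin{cases}\alpha&\text{with permutation calibration},\\ 1&\text{with bootstrap calibration}.\end{cases}
\tag{1}
$$

The contributions are as follows.

1. We prove that the $T_{\max}$ model confidence set has no positive coverage guarantee that is uniform over instances. Its coverage of a unique best model can decay polynomially in $M$ (Theorem 3.3).
2. We prove that MPS has error at most $\alpha+o(1)$ under arbitrary dependence, with no separation assumption on the sources (Theorem 3.4).
3. We prove exact error control for every $M$ and every mean vector under sphericity (Theorem 3.5).

## 2 Problem Formulation

We use the setting of Qiu et al. (2026). Earlier work is reviewed in Appendix A.

**Model similarity score.** Let $L_{i,t}\in[0,1]$ be the distance between candidate $i\in[M]$ and the target on prompt $t$. The $N$ prompts are i.i.d., and distances on the same prompt may be arbitrarily dependent. The similarity scores $X_i=-\sqrt N\,\bar L_i$ are asymptotically Gaussian, so we first study

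$$
X_i=\mu_i+\langle a_i,\xi\rangle,\qquad \xi\text{ a standard Gaussian vector}.
\tag{2}
$$

The covariance $\Sigma=(\langle a_i,a_j\rangle)$ is positive definite. Section 4 returns to the sampled scores.

**Definition 2.1 (Unrelated candidates).** The unrelated set is $\mathcal U=\{i:\mu_i=\min_j\mu_j\}$, and $n=|\mathcal U|$. All other candidates are *sources*. We normalize $\min_j\mu_j=0$.

**Remark 2.2.** The assumption that unrelated candidates share an expected distance is the null model of MPS. In forecast comparison, $X_i$ is instead a scaled average loss, and $\mathcal U$ is the set of best models.

**Objective.** For a procedure that removes a set $\hat{\mathcal M}$, we want to bound the familywise error rate

$$
\mathrm{FWER}(\mu,\Sigma)=\Pr(\hat{\mathcal M}\cap\mathcal U\neq\emptyset)
$$

uniformly in $(\mu,\Sigma)$. For MPS this is the probability of a false accusation. For MCS it is the probability that the confidence set $[M]\setminus\hat{\mathcal M}$ misses a best model.

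We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $\bar\Phi=1-\Phi$.

## 3 Methodology

### 3.1 The test statistic

For $S\subseteq[M]$ with $|S|\ge2$, let $\bar X_S$ and $\bar a_S$ denote averages over $S$. Both procedures use

$$
t_i(S)=\frac{X_i-\bar X_S}{|a_i-\bar a_S|},\qquad i\in S.
$$

The maximum of these is the statistic $T_{\max}$ of Hansen et al. Up to sign and scale, it is the statistic $T_{\min}$ of Qiu et al.

### 3.2 Hypothesis testing with two calibrations

Fix $\alpha\in(0,1)$. The **bootstrap critical value** $q^{\rm B}(S)$ is the $(1-\alpha)$-quantile of $\max_{i\in S}t_i(S)$ when $\mu=0$ and the covariance is the true $\Sigma$.

The **permutation critical value** depends only on $m=|S|$. It is the $(1-\alpha)$-quantile $q_m>0$ of

$$
V_m=\sqrt{\tfrac m{m-1}}\ \max_{i\le m}(G_i-\bar G),\qquad G_i\text{ i.i.d. }N(0,1).
$$

These are the large-sample limits of the two resampling schemes (Appendix C.5). They are related by the following recent theorem.

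**Theorem 3.1 (Mulgund, 2026, Theorem 1.1).** If $(\eta_1,\dots,\eta_m)$ is a centered Gaussian vector with unit variances and $m\ge2$, then $\Pr(\max_i\eta_i\le x)\ge\Pr(V_m\le x)$ for every real $x$.

Hence $q^{\rm B}(S)\le q_{|S|}$. So on a *fixed* set of unrelated candidates, the bootstrap test is exact and the permutation test is conservative. This also supplies a step needed in Theorem 3.1 of Qiu et al., whose proof takes equal means to imply a permutation-invariant covariance.

Duplicating a coordinate in Theorem 3.1 gives $q_m\le q_{m+1}$. The union bound and Slepian's inequality give

$$
\alpha\le m\bar\Phi(q_m)\le\log\tfrac1{1-\alpha},\qquad\text{so that}\qquad q_m^2\sim2\log m.
\tag{3}
$$

### 3.3 Sequential test-and-exclusion

> **Algorithm 1.** Input: scores $X$ and critical values $q(\cdot)$.
>
> 1. Set $S=[M]$.
> 2. While $|S|\ge2$ and $\max_{i\in S}t_i(S)>q(S)$, remove the maximizer from $S$.
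> 3. Output $\hat{\mathcal M}=[M]\setminus S$.

Write $\mathrm{FWER}_{\rm B}$ when $q(S)=q^{\rm B}(S)$, and $\mathrm{FWER}_{\rm P}$ when $q(S)=q_{|S|}$. Call the removal of $i$ from $S$ *legal* if $t_i(S)>q_{|S|}$.

**Lemma 3.2 (Order independence).** All maximal sequences of legal removals from $[M]$ end at the same set.

**Theorem 3.3 (Failure of bootstrap calibration).** Let $M\ge5$, $K=\lfloor(M-1)/4\rfloor$ and $H_K=\sum_{\ell\le K}1/\ell$. For every $\rho>0$ there is an instance with $\mathcal U=\{1\}$ for which bootstrap calibration gives

$$
\Pr(1\notin\hat{\mathcal M})\le(1-\alpha)^{H_K}+\rho .
$$

The same bound holds for another instance with $1\in\mathcal U$ and $n=M-2K$.

**Theorem 3.4 (Uniform validity of permutation calibration).** There are an absolute constant $c>0$ and constants $C_\alpha<\infty$ such that, for every $\Sigma$ and every $\mu$ with $M\le n^{1.01}$,

$$
\mathrm{FWER}_{\rm P}(\mu,\Sigma)\le\alpha+C_\alpha n^{-c}.
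$$

**Theorem 3.5 (Exact validity under sphericity).** Suppose that $\operatorname{Var}(X_i-X_j)$ is the same for all $i\ne j$. Then the two calibrations coincide, and $\mathrm{FWER}(\mu,\Sigma)\le\alpha$ for all $M\ge2$ and all $\mu$. Equality holds at $\mu=0$.

Together the three theorems prove (1).

**Remark 3.6 (Scope).** Theorem 3.4 allows the sources to outnumber the unrelated candidates, and it places no bound on the condition number of $\Sigma$. Its proof gives $c=10^{-5}$. It therefore identifies the limiting worst-case error, but it is not a useful numerical bound for small pools. Theorems 3.3 and 3.5 are informative at ordinary pool sizes.

All proofs are in Appendix C.

## 4 Applications

### 4.1 Model provenance attribution

The guarantees transfer to the published algorithm, which estimates variances and permutes scores within prompts.

**Corollary 4.1 (No false accusation).** Fix $M$, $n$ and $\kappa>0$. Let $\mathcal P$ be the class of laws on $[0,1]^M$ with $n$ unrelated candidates and covariance at least $\kappa I$. Run MPS on $N$ i.i.d. prompts with $R_N\to\infty$ permutations. If $M\le n^{1.01}$, then

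$$
\limsup_{N\to\infty}\ \sup_{\mathcal P}\ \Pr(\hat{\mathcal M}\cap\mathcal U\ne\emptyset)\le\alpha+C_\alpha n^{-c}.
$$

On the subclass satisfying sphericity, the bound is $\alpha$ for all $M$ and $n$.

The term $\alpha$ cannot be removed by separating the sources. With at least two exchangeable unrelated candidates and fixed gaps, the test on $\mathcal U$ rejects with limiting probability $\alpha$. Thus the exact-recovery bound in Theorem 3.3 of Qiu et al. needs an additional error term $\alpha$.

### 4.2 Forecast comparison

**Corollary 4.2 (No uniform coverage).** For every $M\ge5$ and $\rho>0$ there is a sequence of laws of bounded i.i.d. loss vectors with the following properties. The covariance is fixed and positive definite, and the best model is unique. The limiting probability that the $T_{\max}$ model confidence set contains that model is at most $(1-\alpha)^{H_K}+\rho$.

With $101$ models, a nominal $95\%$ set can therefore have coverage below $83\%$. A nominal $90\%$ set can have coverage below $67\%$.

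## 5 Conclusion

Calibrating each step exactly does not make sequential exclusion valid. The bootstrap version can fail with probability close to one. The permutation version keeps its level in large pools, whatever the dependence and the signal strengths.

Two questions remain open. The first is whether $\mathrm{FWER}_{\rm P}\le\alpha$ holds for every $M$, $\mu$ and $\Sigma$. The second is the worst-case coverage of the MCS based on the range statistic $T_R$, which Theorem 3.3 does not address.

## Impact Statement

These results limit false accusations under the model of Definition 2.1. They do not show that behavioral similarity implies derivation, and an audit must justify that assumption separately.

## A Related Work

**Provenance testing.** Nikolić et al. (2025) compare a suspected parent with known control models. Zhu et al. (2025) obtain exact tests of independent training from model weights. Qiu et al. (2026) introduced the multi-source procedure studied here.

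**Sequential testing.** Deviations from an average are classical outlier statistics (Nair, 1948; Grubbs, 1950). Cohen et al. (2009) recompute such residuals after each rejection and study admissibility. Theorem 3.5 gives strong error control for the iterated one-sided outlier test with known variance.

The importance of monotone critical values in step-down testing is known (Romano and Wolf, 2005; Goeman and Solari, 2010), and the example in Theorem 3.3 exploits a failure of monotonicity. Those general results do not give Theorem 3.4. Here a surviving source can lower the average and make an unrelated candidate significant, even though that candidate is not significant within $\mathcal U$.

**Confidence sets for the best model.** Zhang et al. (2024) and Kim and Ramdas (2025) construct different procedures using cross-validation or sample splitting. We know of no earlier uniform analysis of Algorithm 1.

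**Gaussian comparison.** Mulgund (2026) treats one centered Gaussian vector. The work in Theorem 3.4 is to pass from that statement to exponentially many sets that the data may select.

## B Connection to Model Confidence Set

Hansen et al. (2011) prove asymptotic coverage for a fixed data-generating law. Corollary 4.2 is consistent with that result, because its gaps are of order $N^{-1/2}$.

They also argue for finite-sample coverage through *coherency* between the test and the elimination rule. Coherency bounds by $\alpha$ the probability that the test rejects and a best model is eliminated. In model (2) this bound holds for every fixed $S$, since $t_i(S)$ has nonpositive mean for $i\in\mathcal U$. Theorem 3.3 shows that having the bound for every fixed set does not imply coverage. The set at which the first mistake occurs is random, and mistakes at different sets can accumulate.

## C Proofs

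### C.1 Proof of Lemma 3.2

Give the points $p_j=(a_j,X_j)$ nonnegative weights with total $m$ and weighted mean $\bar p$. Lower the weight of $l$ by $\theta<m$. The new mean $\bar p'$ satisfies

$$
p_j-\bar p'=(p_j-\bar p)+\frac{\theta}{m-\theta}\,(p_l-\bar p)\qquad\text{for every }j.
\tag{4}
$$

For $q>0$, the set $\mathcal C_q=\{(a,x):x>q|a|\}$ is a convex cone. So if $p_j-\bar p$ and $p_l-\bar p$ lie in $\mathcal C_q$, then so does $p_j-\bar p'$.

Suppose that $j\ne l$ can both be legally removed from $S$. Residuals sum to zero, so $|S|\ge3$. By (4) and $q_{|S|-1}\le q_{|S|}$, each can still be legally removed after the other.

Now use induction on $|S|$, as in Newman (1942). The sets $S\setminus\{j\}$ and $S\setminus\{l\}$ each have a unique terminal set. Both terminal sets equal that of $S\setminus\{j,l\}$. ∎

### C.2 Proof of Theorem 3.3

The construction places pairs of candidates at $K$ decreasing scales. Inferior candidates, called masks, hide the smaller scales from the bootstrap. Pair $\ell$ is then tested as though only $\ell$ pairs existed.

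**Construction.** Let $\xi_1,\dots,\xi_K$ and $\zeta_1,\dots,\zeta_M$ be independent standard normals. Define $0<c_1<\dots<c_K$ by $(2\Phi(c_\ell)-1)^\ell=1-\alpha$. For each $\ell\le K$, introduce four candidates.

| Candidate | Leading term | Exponent |
|---|---|---|
| $A_\ell^{+}$ | $\varepsilon^{3\ell-2}\,\xi_\ell$ | $3\ell-2$ |
| $A_\ell^{-}$ | $-\varepsilon^{3\ell-2}\,\xi_\ell$ | $3\ell-2$ |
| mask $B_\ell^{+}$ | $\varepsilon^{3\ell-1}(2c_\ell-\xi_\ell)$ | $3\ell-1$ |
| mask $B_\ell^{-}$ | $\varepsilon^{3\ell}(2c_\ell+\xi_\ell)$ | $3\ell$ |

The other $M-4K\ge1$ candidates, which include candidate $1$, have leading term $0$ and exponent $3K+1$. Let $X_j$ be the leading term plus $\varepsilon^{3K+1}(\beta_j+\zeta_j)$. The covariance is then positive definite.

For the first assertion, take $\beta_1=0$ and $\beta_j=1$ otherwise, so that $\mathcal U=\{1\}$. For the second, take $\beta=0$, so that only the $2K$ masks are sources.

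**Limits as $\varepsilon\downarrow0$.** Consider a set $S\ni1$ with a member $k$ of level $\ell$, called the *pivot*, whose leading term is $\varepsilon^pZ$. Assume that $k$ is the only member of exponent $p$. Assume also that the members of smaller exponent are exactly the pairs $A^\pm_h$ with $3h-2<p$. Call the members of larger exponent *small*.

The leading terms of the pairs cancel, so $\bar X_S=\varepsilon^p(Z+o(1))/|S|$. The vector $\bar a_S$ has the corresponding expansion. Therefore

$$
t_{A_h^\pm}(S)\to\pm\xi_h\ \ (3h-2<p),\qquad t_k(S)\to Z,\qquad t_j(S)\to-Z\ \ (j\text{ small}).
\tag{5}
$$

The centered versions of these limits are exactly $\pm\xi_1,\dots,\pm\xi_\ell$. Hence

$$
q^{\rm B}(S)\to c_\ell .
\tag{6}
$$

**The run.** Fix a realization with $|\xi_h|\ne c_h$ for all $h$. There are finitely many sets $S$, so all strict comparisons below hold simultaneously once $\varepsilon$ is small enough.

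Suppose that $|\xi_h|<c_h$ for all $h<\ell$, and that exactly the masks of those levels have been removed. This holds initially with $\ell=1$. The statistics of the earlier pairs stay below $c_\ell$ throughout level $\ell$.

The pivot is first $B_\ell^+$. By (5) and (6), the algorithm removes $A_\ell^+$ if $\xi_\ell>c_\ell$. If $\xi_\ell<c_\ell$, it removes $B_\ell^+$, because then $2c_\ell-\xi_\ell>\max(c_\ell,|\xi_\ell|)$.

In the latter case the pivot becomes $B_\ell^-$. The algorithm then removes $A_\ell^-$ if $\xi_\ell<-c_\ell$, and it removes $B_\ell^-$ otherwise.

So if $|\xi_\ell|<c_\ell$, both masks are removed and the run reaches the next level. If $|\xi_\ell|>c_\ell$, one of $A_\ell^\pm$ is removed, and its partner becomes the pivot with $Z=-|\xi_\ell|$. Every small candidate now has limiting statistic $|\xi_\ell|>c_\ell$, while all other limiting statistics are below $c_\ell$. This remains true as small candidates are removed, for as long as candidate $1$ is present. Thus candidate $1$ is removed.

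By Fatou's lemma,

$$
\limsup_{\varepsilon\downarrow0}\Pr(1\notin\hat{\mathcal M})\le\prod_{\ell\le K}\Pr(|\xi_\ell|<c_\ell)=(1-\alpha)^{H_K}.\qquad∎
$$

### C.3 Proof of Theorem 3.4

Let $\gamma$ be the law of $\xi$, and let $B_r$ denote the open $r$-neighborhood of a set $B$. We use the Gaussian isoperimetric inequality (Sudakov and Tsirelson, 1974; Borell, 1975):

$$
\gamma(B)\ge\Phi(y)\quad\Longrightarrow\quad\gamma(B_r)\ge\Phi(y+r).
\tag{7}
$$

The proof constructs a deterministic reference point and a set $\mathcal G$ of noise vectors with measure close to one. The key property is that a set selected under one noise vector in $\mathcal G$ has its average above the reference under *every* noise vector in $\mathcal G$. Inequality (7) then handles all selected sets at once.

**Lemma C.1.** Let $u\ge1$. Let $Z_j=\delta_j+\langle v_j,\xi\rangle$, where the $v_j$ are finitely many unit vectors. Let $\omega_j\ge0$, with $\delta_j\ge5u$ whenever $\omega_j>0$. Then there is a deterministic $W\ge0$ such that, with probability at least $1-2e^{-u^2/2}$,

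$$
\sum_j\omega_j\mathbf 1\{Z_j\le5u\}\ge W
\qquad\text{and}\qquad
\sum_j\omega_j(u-Z_j)_+\le e^{-3u^2}W.
\tag{8}
$$

*Proof.* Put $F(x)=\sum_j\omega_j\mathbf 1\{Z_j\le x\}$, and let $W$ be a median of $F(4u)$. Each $Z_j$ is $1$-Lipschitz. So the first inequality holds on the $u$-neighborhood of $\{F(4u)\ge W\}$, which has measure at least $\Phi(u)$.

Let $D=\{F(4u)\le W\}$. Then $\gamma(D_u)\ge\Phi(u)$, and $F(2u)\le W$ on $D_{2u}$.

Fix $j$ with $\omega_j>0$ and fix $x\ge0$. Set $B=D_u\cap\{Z_j\le u-x\}$, so that $B_u\subseteq D_{2u}\cap\{Z_j\le2u\}$. If $\gamma(B)>0$, write $\gamma(B)=\Phi(y)$, where $y\le-4u-x$. Since $\varphi(z+u)=e^{-zu-u^2/2}\varphi(z)$, inequality (7) gives

$$
\gamma(B_u)\ge\Phi(y+u)\ge e^{-yu-u^2/2}\,\Phi(y)\ge e^{7u^2/2+ux}\,\gamma(B).
$$

Multiply the resulting bound on $\gamma(B)$ by $\omega_j$, sum over $j$, and integrate over $x\ge0$. This yields

$$
\mathbb E\Big[\mathbf 1_{D_u}\sum_j\omega_j(u-Z_j)_+\Big]\le u^{-1}e^{-7u^2/2}\,\mathbb E\big[\mathbf 1_{D_{2u}}F(2u)\big]\le e^{-7u^2/2}W.
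$$

By Markov's inequality, the second part of (8) fails on a subset of $D_u$ of measure at most $e^{-u^2/2}$. If $W=0$, that subset is null. Finally, $2\bar\Phi(u)\le e^{-u^2/2}$. ∎

We now prove the theorem. By enlarging $C_\alpha$, we may assume that $n$ is large. Put

$$
q=q_n,\qquad u=q/24,\qquad \tau=e^{-u^2/256}.
$$

By (3), $e^{3u^2}=n^{1/96+o(1)}$ and $\tau=n^{-1/73728+o(1)}$. Since $M/n\le n^{1/100}$, for large $n$ we have $u\ge1$ and

$$
3(M/n)\,e^{-3u^2}\le u/4.
\tag{9}
$$

**Step 1: a deterministic reference.** Consider weights $w\in[0,1]^M$ that equal $1$ on $\mathcal U$, and let $o(w)=\sum_jw_ja_j/\sum_jw_j$. Map $w_j$ to

$$
w_j+5u\,|a_j-o(w)|-\mu_j,\qquad\text{truncated to }[0,1].
$$

This is a continuous self-map of a compact convex set. By Brouwer's theorem it has a fixed point $w$. Define

$$
b_j=a_j-o(w),\qquad\sigma_j=|b_j|,\qquad\delta_j=\mu_j/\sigma_j,\qquad\omega_j=(1-w_j)\sigma_j.
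$$

Here $\sigma_j>0$, because the $a_j$ are linearly independent and $n\ge2$. The definition of $o(w)$ and the fixed-point property give

$$
\sum_jw_jb_j=0,\qquad w_j>0\Rightarrow\delta_j\le5u,\qquad\omega_j>0\Rightarrow\delta_j\ge5u.
\tag{10}
$$

For a noise vector $z$, write

$$
\eta_j(z)=\langle b_j,z\rangle/\sigma_j,\qquad Z_j(z)=\delta_j+\eta_j(z),\qquad Y_j(z)=\sigma_jZ_j(z).
$$

The numbers $Y_j(\xi)$ differ from the scores $X_j$ by a common shift.

Let $P=\{j:\delta_j\le\tau\}$, which contains $\mathcal U$. We will bound the probability that any member of $P$ is removed. Put $\Lambda=\sum_{j\notin P}w_j\mu_j$.

**Step 2: the good set.** Let $\mathcal G$ be the set of noise vectors that satisfy (8) and

$$
\sum_{j\notin P}w_j\sigma_j|\eta_j|\,\mathbf 1\{|\eta_j|>u/8\}\le\Lambda/100.
\tag{11}
$$

The left side of (11) has expectation at most $2\varphi(u/8)\Lambda/\tau\le0.8\,\tau\Lambda$. By Markov's inequality and Lemma C.1,

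$$
\epsilon:=1-\gamma(\mathcal G)\le82\,\tau.
$$

**Step 3: an estimate for fractional sets.** Fix $\xi\in\mathcal G$. Let $s\in[0,1]^M$ equal $1$ on $P$. Write

$$
e_j=1-s_j,\qquad m=\sum_js_j\ge n,\qquad \bar b=\frac1m\sum_js_jb_j,\qquad G_s(z)=\sum_js_jY_j(z),\qquad A_s=\sum_js_j\omega_j.
$$

Call $s$ *admissible* if

$$
Y_j(\xi)-G_s(\xi)/m\ge q\,|b_j-\bar b|\qquad\text{whenever }e_j>0.
\tag{12}
$$

*Claim.* Suppose that $s$ is admissible, and that either $s\equiv1$ or $G_s(\xi)\ge0$. Then

$$
G_s(z)\ge\Lambda/200+uA_s/4\qquad\text{for every }z\in\mathcal G.
\tag{13}
$$

Call an index with $e_j>0$ *low* if $Z_j(\xi)\le6u=q/4$, and *high* otherwise. If $s\equiv1$, there are no such indices. For a low index, (12) and $G_s(\xi)\ge0$ give

$$
|b_j-\bar b|\le\sigma_j/4\le\big(|b_j-\bar b|+|\bar b|\big)/4 .
$$

Thus $|b_j-\bar b|\le|\bar b|/3$. Write $\bar b=|\bar b|\,v$ with $|v|=1$. Every low index then satisfies

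$$
\sigma_j\le\tfrac43|\bar b|,\qquad\langle b_j,v\rangle\ge\tfrac23|\bar b|\ge\sigma_j/2.
\tag{14}
$$

Let $I=\sum_je_jw_j\sigma_j$, and split this sum as $I_{\rm low}+I_{\rm high}$. A high index with $w_j>0$ lies outside $P$, and it has $\eta_j(\xi)>u$ by (10). So (11) gives

$$
uI_{\rm high}\le\Lambda/100.
\tag{15}
$$

By (10), $m\bar b=\sum_js_j(1-w_j)b_j-\sum_je_jw_jb_j$. Taking the inner product with $v$ and using (14),

$$
0\le m|\bar b|\le A_s+I_{\rm high}-I_{\rm low}/2.
$$

Consequently

$$
I\le2A_s+3I_{\rm high},\qquad n|\bar b|\le A_s+I_{\rm high}.
\tag{16}
$$

The first part of (8), evaluated at $\xi$, together with (14) and (16) gives

$$
W\le A_s+\sum_{j\text{ low}}\sigma_j\le A_s+\tfrac43M|\bar b|\le3(M/n)(A_s+I_{\rm high}).
\tag{17}
$$

Now take $z\in\mathcal G$. By (10),

$$
G_s(z)=\sum_js_jw_j\mu_j-\sum_je_jw_j\sigma_j\eta_j(z)+\sum_js_j\omega_jZ_j(z).
$$

We bound the three sums in turn.

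- The first is nonnegative and at least $\Lambda-5uI$. It is therefore at least $(\Lambda-5uI)/40$.
- The second is at most $uI/8+\Lambda/100$, by (11).
- The third is at least $uA_s-e^{-3u^2}W\ge uA_s-u(A_s+I_{\rm high})/4$, by (8), (9) and (17).

Combining these bounds with (16) and then (15),

$$
G_s(z)\ge\Big(\frac1{40}-\frac1{100}\Big)\Lambda+\frac{uA_s}4-uI_{\rm high}\ge\frac\Lambda{200}+\frac{uA_s}4.
$$

This proves the claim.

**Step 4: following the algorithm.** Suppose that $\xi\in\mathcal G$ and that the algorithm visits a set $S\supseteq P$. We show that

$$
\sum_{j\in S}Y_j(z)\ge0\qquad\text{for every }z\in\mathcal G.
\tag{18}
$$

If $S=[M]$, this follows from the claim. Otherwise, join $s\equiv1$ to $s=\mathbf 1_S$ by lowering the weights of the removed candidates continuously, one at a time, in their order of removal.

Each removal used a critical value of at least $q$. By (4), once the offset of a candidate from the weighted mean lies in $\mathcal C_q$, it stays there. So every point of the path is admissible.

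Before the endpoint, some $j\notin P$ has $s_j>0$. If $w_j>0$ then $\Lambda>0$, and otherwise $A_s>0$. The right side of (13) is therefore strictly positive before the endpoint.

Apply the claim with $z=\xi$. It shows that $G_s(\xi)$ is positive at the start and cannot equal zero before the endpoint. By continuity, $G_s(\xi)\ge0$ at the endpoint. Applying the claim there gives (18).

**Step 5: isoperimetry.** Let $q_*=q_{|P|}$. For $i\in P$, let $V_i$ be the $q_*$-neighborhood of $\mathcal G\cap\{Z_i\le0\}$.

Suppose that $\xi\in\mathcal G\cap V_i$ and that $S\supseteq P$ is visited. Choose $z\in\mathcal G$ with $Z_i(z)\le0$ and $|\xi-z|<q_*$. By (18), the statistic $t_i(S)$ evaluated at noise $z$ is nonpositive. For this fixed $S$, the statistic is $1$-Lipschitz in the noise. Its actual value is therefore less than $q_*\le q_{|S|}$.

It follows that no member of $P$ is removed when $\xi\in\mathcal G\cap\bigcap_{i\in P}V_i$.

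Set $\Delta=\tau+3\epsilon\le247\tau$, which is at most $1/2$ for large $n$. Since $\varphi\ge1/3$ on $[-1/2,0]$,

$$
\gamma(\mathcal G\cap\{Z_i\le0\})\ge\Phi(-\tau)-\epsilon\ge\Phi(-\Delta).
$$

Hence $\gamma(V_i)\ge\Phi(q_*-\Delta)$ by (7). Also $V_i\subseteq\{\eta_i\le q_*\}$, because $\delta_i\ge0$. Therefore

$$
\gamma\big(\{\eta_i\le q_*\}\setminus V_i\big)\le\Phi(q_*)-\Phi(q_*-\Delta)\le\Delta e^{q_*\Delta}\varphi(q_*).
$$

The set $P$ and the directions $b_i$ are deterministic. So Theorem 3.1 gives $\Pr(\max_{i\in P}\eta_i>q_*)\le\alpha$. Altogether,

$$
\mathrm{FWER}_{\rm P}\le\alpha+\epsilon+\Delta e^{q_*\Delta}\,|P|\,\varphi(q_*).
$$

By (3) and the bound $\varphi(x)\le(x+1/x)\bar\Phi(x)$, both $q_*$ and $|P|\varphi(q_*)$ are $O_\alpha(\sqrt{\log n})$. The excess over $\alpha$ is thus $O_\alpha(\tau\sqrt{\log n})=O_\alpha(n^{-c})$ with $c=10^{-5}$. ∎

### C.4 Proof of Theorem 3.5

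We use the following theorem of Efron (1965). If $V_1,\dots,V_d$ are independent with log-concave densities and $f$ is coordinatewise nondecreasing, then $\mathbb E[f(V)\mid\sum_jV_j=x]$ is nondecreasing in $x$.

The algorithm depends only on differences of scores. After scaling, we may therefore take the $X_j$ to be independent $N(\mu_j,1)$. Then $q^{\rm B}(S)=q_{|S|}$. Removing $j$ from a set $S$ of size $m$ is legal exactly when

$$
X_j-\bar X_S>k_m:=q_m\sqrt{(m-1)/m}.
$$

The sequence $k_m$ is nondecreasing.

By Lemma 3.2 we may choose the order of removals. Remove the source with the largest score for as long as this is legal, and call this the first phase. An error occurs only if an unrelated candidate can be legally removed from the set at which the first phase stops. Fix a possible stopping set $S=\mathcal U\cup T$ of size $m\ge2$, where $T$ consists of sources. Put $r_j=X_j-\bar X_S$ for $j\in S$.

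**The stopping event.** Let $C$ be the event that removing the members of $[M]\setminus S$ in decreasing order of score is a legal sequence. On $C$, the last member $l$ of this sequence, if there is one, satisfies

$$
X_l-\bar X_S=\tfrac{m+1}m\,(X_l-\bar X_{S\cup\{l\}})>k_m.
$$

So the first phase stops at $S$ exactly on $C\cap D$, where $D=\{r_j\le k_m\text{ for all }j\in T\}$.

The event $C$ depends only on $\bar X_S$ and the scores outside $S$. It is therefore independent of $(r_j)_{j\in S}$. It remains to prove

$$
\Pr\nolimits_\mu\Big(\max_{i\in\mathcal U}r_i>k_m\ \Big|\ D\Big)\le\alpha.
\tag{19}
$$

If $T=\emptyset$, this holds by the definition of $k_m$. Assume from now on that $T\neq\emptyset$.

**Reduction to $\mu=0$.** Let $Q=\sum_{j\in T}r_j$. For $i\in\mathcal U$ we have $r_i=(X_i-\bar X_{\mathcal U})-Q/n$. The vector $(X_i-\bar X_{\mathcal U})_{i\in\mathcal U}$ is independent of $(r_j)_{j\in T}$, and its law does not depend on $\mu$. Hence the left side of (19) equals $\mathbb E_\mu[\psi(Q)\mid D]$ for a fixed nonincreasing function $\psi$.

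Given $D$, the density of $(r_j)_{j\in T}$ is proportional to

$$
e^{\sum_{j\in T}\mu_jr_j}\;e^{-Q^2/(2n)}\prod_{j\in T}\varphi(r_j)\mathbf 1\{r_j\le k_m\}.
$$

Let the $V_j$ be independent standard normals conditioned to be at most $k_m$. The likelihood ratio of $Q$ under $\mu$ relative to $0$, at the value $x$, is proportional to

$$
\mathbb E\Big[e^{\sum_{j\in T}\mu_jV_j}\ \Big|\ \sum_{j\in T}V_j=x\Big].
$$

Since $\mu\ge0$, Efron's theorem shows that this ratio is nondecreasing in $x$. Thus the left side of (19) is at most its value at $\mu=0$, which is

$$
1-\frac{\Pr_0(\max_{j\in S}r_j\le k_m)}{\Pr_0(D)}=1-\frac{1-\alpha}{\Pr_0(D)}\le\alpha.
$$

Averaging over the stopping set proves the bound. When $\mu=0$, an error occurs exactly when the first test rejects, which has probability $\alpha$. ∎

### C.5 Proofs of Corollaries 4.1 and 4.2

**Corollary 4.1.** Take any sequence of laws in $\mathcal P$. Pass to a subsequence along which $\mathcal U$ is constant and the covariances converge to some $\Sigma\succeq\kappa I$. Let $\mu^{(N)}$ be the mean of $X=-\sqrt N\bar L$. This sequence need not be bounded.

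By the Lindeberg theorem, $X-\mu^{(N)}$ converges in law to $N(0,\Sigma)$. We can therefore couple $X$ with $X'\sim N(\mu^{(N)},\Sigma)$ so that $X-X'\to0$ in probability. The sample variances of all contrasts are consistent.

Fix $S$ with $|S|=m\ge2$. Given the data, the permuted and centered score vectors of the $N$ prompts are independent, bounded and of mean zero. The $t$-th vector has covariance $v_t(I-\mathbf 1\mathbf 1^\top/m)$, where $v_t$ is the sample variance of $(L_{i,t})_{i\in S}$.

Since $\mathbb Ev_t\ge\kappa$, the average of the $v_t$ exceeds $\kappa/2$ with probability tending to one. The conditional Lindeberg theorem, and the law of large numbers for the variance estimates, show that the permutation law of the studentized maximum converges to the law of $V_m$. Its quantile converges in probability to $q_m$.

Fix $\theta>0$. With probability tending to one, every removal made by MPS satisfies $t_i(S)>q_{|S|}-\theta$ when evaluated at $X'$. There are at most $M2^M$ such statistics, and each has unit variance. The probability that any of them lies in $(q_{|S|}-\theta,q_{|S|}]$ is at most $M2^M\theta$, whatever the value of $\mu^{(N)}$.

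Outside these events, the removals made by MPS form a legal sequence for $X'$. By Lemma 3.2, Algorithm 1 applied to $X'$ also removes every candidate in that sequence. Apply Theorem 3.4, or Theorem 3.5 under sphericity, and let $\theta\downarrow0$. ∎

**Corollary 4.2.** Take $(\mu,\Sigma)$ from the first assertion of Theorem 3.3. Use the losses $\mu/\sqrt N+\Sigma^{1/2}\chi_t$, where the $\chi_t$ are independent and uniform on $\{-1,1\}^M$.

The scaled average losses converge in law to $N(\mu,\Sigma)$. The variance estimates are consistent. By the bootstrap central limit theorem, the critical value for each $S$ converges in probability to $q^{\rm B}(S)$.

In the limit, almost surely no two statistics for the same set tie, and no statistic equals its critical value. The output is thus almost surely locally constant as a function of these finitely many quantities. By the continuous mapping theorem, the coverage probability converges to the one bounded in Theorem 3.3. ∎
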